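# Conditional Maximum Likelihood with Too Many Factors: An Existence Threshold at $T=N^3$, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the factors are treated as parameters and the idiosyncratic variances are unrestricted, the likelihood of a factor model is unbounded. Its conditional maximum likelihood estimator can therefore only be a local maximizer. This paper asks whether there is one. It assumes independent Gaussian errors, strong factors with bounded signal-to-noise ratios, a fixed number of fitted factors, and $N\to\infty$ with $N=O(T)$. With the correct number of factors, a local maximizer exists with probability tending to one. With $k\ge1$ superfluous factors, the same is true if $T\le cN^3/(\ln N)^2$ for a small constant $c$, and the maximizer estimates all the variances consistently. If instead $\liminf k^2T/N^3>1$, then with probability tending to one the likelihood has no local maximizer anywhere in the parameter space. A longer sample thus destroys the estimator, and the critical exponent is three. Consequences for likelihood-based information criteria are derived.

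**Keywords**: Factor model, conditional likelihood, overfitting, local maximum, weighted principal components, information criteria

# 1 Introduction

Large factor models are often estimated with the factors treated as parameters. If the idiosyncratic variances differ across units, the Gaussian likelihood conditional on the factors leads to weighted principal components. Breitung and Tenhofen (2011) and Choi (2012) study feasible versions of this estimator. Choi and Jeong (2012) derive the AIC, the corrected AIC, the BIC and the Hannan–Quinn criterion from the same likelihood. They approximate the conditional maximum likelihood estimator (CMLE) by alternating between principal components and residual variances. They reweight once and note that the step may be repeated. An information criterion must be evaluated at every candidate number of factors, including numbers that are too large. This raises the question of whether the estimator being approximated exists in an overfitted model.

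It does not exist as a global maximizer, since the likelihood diverges when one series is fitted exactly (Anderson and Rubin, 1956). For two series and one factor, Solari (1969) shows that the likelihood equations give only saddle points. For large panels, Owen and Wang (2016) report that the alternation often fails to converge, and they stop it early. Bai and Li (2012) work with a different likelihood, which does not have the individual factors as parameters. Superfluous factors are studied by Moon and Weidner (2015) for least squares and by Liao *et al.* (2026) for principal components, but neither estimator has estimated weights. To our knowledge, no earlier result decides whether the conditional likelihood of a large overfitted model has a local maximum.

This paper answers the question, up to a logarithmic factor in $T$, for Gaussian errors, strong factors, a fixed number of fitted factors and $N=O(T)$. Its first result is that a local maximizer exists near the true variances when $T\le cN^3/(\ln N)^2$. The difficulty is that the superfluous eigenvalues lie at the edge of the noise spectrum, where the gaps are tiny. The weights also depend on the eigenvectors they produce, so results on eigenvectors for fixed weights do not apply. Our proof needs neither an eigenvalue gap nor uniqueness of the maximizer.

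The second result is that, with $k$ superfluous factors and $\liminf k^2T/N^3>1$, there is no local maximizer at all. It rests on an inequality that holds for arbitrary data and also extends Solari's example to every model with at least $N/2$ factors.

The third result concerns model selection. At the local maximizers we construct, each superfluous factor improves the fit by asymptotically $(\sqrt N+\sqrt T)^2$, whatever the heteroskedasticity. When $\liminf T/N^3>1$, existence of the CMLE by itself reveals the number of factors.

Section 2 sets out the model. Sections 3 and 4 treat existence and nonexistence, Section 5 turns to model selection, and Section 6 concludes. Three appendices contain the proofs.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Also $\langle G,U\rangle=\operatorname{tr}(G'U)$, and $\iota_i$ is the $i$-th coordinate vector of $\mathbb R^N$.

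# 2 The model and the conditional likelihood

The $T\times N$ data matrix, with columns $x_i$, is generated by

$$X=F^o\Lambda^{o\prime}+\mathcal E,$$

where $F^o$ has $r^o\ge0$ columns and $\Lambda^o$ has rows $\lambda_i^{o\prime}$. The fitted model has $r\geq r^o$ factors, and $k=r-r^o$.

**Assumption 1** For a constant $C_*$:

*(i)* the errors $e_{it}$ are independent $N(0,\sigma_i^2)$ variables with $\sigma_i^2>0$;

*(ii)* $F^o$ and $\Lambda^o$ are nonrandom, $F^{o\prime}F^o=TI_{r^o}$, $\max_i|\lambda_i^o|^2/\sigma_i^2\le C_*$, and every eigenvalue of $\sum_i\lambda_i^o\lambda_i^{o\prime}/\sigma_i^2$ is at least $N/C_*$;

*(iii)* $r^o$ and $r$ are fixed, $N\to\infty$ and $N\le C_*T$.

The variances may differ by arbitrary amounts. Random factors that are independent of the errors can be handled by conditioning on them.

Up to a constant, the conditional log-likelihood is

$$l(F,\Lambda,\Omega)=-\frac T2\sum_{i=1}^N\ln\omega_i-\frac12\sum_{i=1}^N\frac{|x_i-F\lambda_i|^2}{\omega_i},$$

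where $F'F=TI_r$, the $N\times r$ matrix $\Lambda$ has rows $\lambda_i'$, and $\Omega=\operatorname{diag}[\omega_1,\dots,\omega_N]$ has positive entries. We call a local maximizer of $l$ on this parameter space a **proper CMLE**. It need not be strict. Let

$$\epsilon=\sqrt{\frac NT},\qquad \rho_0=\sqrt{\frac{\ln N}{T}}+\frac{\ln N}{N},\qquad \mathcal B(\rho)=\Big\{\Omega:\max_i\Big|\frac{\sigma_i^2}{\omega_i}-1\Big|\le\rho\Big\}.$$

For $\rho<1$, the maximum of $l$ subject to $\Omega\in\mathcal B(\rho)$ is attained. A maximizer whose $\Omega$ is interior to $\mathcal B(\rho)$ is a proper CMLE.

# 3 Existence

**Theorem 1** *Let Assumption 1 hold. There are positive constants $c_1,c_2,C_1$, depending only on $C_*$ and $r$, with the following property. Suppose that either*

*(i) $r=r^o$ and $\rho=1/2$; or*

*(ii) $r>r^o$, $T\le c_2N^3/(\ln N)^2$ and $\rho=c_1\sqrt{N/T}$.*

*Then $C_1\rho_0<\rho<1$ for large $N$. With probability tending to one, every maximizer of $l$ subject to $\Omega\in\mathcal B(\rho)$ satisfies*

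$$\max_i\Big|\frac{\sigma_i^2}{\hat\omega_i}-1\Big|\le C_1\rho_0,$$

*and is therefore a proper CMLE.*

Part (i) follows from perturbation bounds. For part (ii), we must show that the superfluous factors selected by the likelihood do not concentrate on any one unit. The proof in Appendix II has two steps.

The first step resamples a small fraction of the noise. The old and new data are exchangeable, which bounds the change in the maximized likelihood. It follows that even the near-maximizers have little weight in a randomly chosen direction. Perturbing the noise to study near-maximizers is a familiar device in the theory of Gaussian fields (Chatterjee, 2014).

The second step reflects the data so that a given unit is exchanged with a random direction. This adapts the classical invariance argument for Wishart eigenvectors. The heteroskedastic likelihood is not invariant under the reflection, but it changes so little that a maximizer is carried to a near-maximizer. The first step then applies to the given unit.

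# 4 Nonexistence

We begin with a restriction that involves no probabilistic assumption.

**Proposition 1** *For any data matrix and any $r\ge1$, a proper CMLE has $\Lambda$ of full column rank and satisfies*

$$\omega_i^{-1}\lambda_i'(\Lambda'\Omega^{-1}\Lambda)^{-1}\lambda_i<\tfrac12\qquad(i=1,\dots,N).$$

*In particular, there is no proper CMLE if $r\ge N/2$.*

The case $N=2$, $r=1$ is Solari's (1969). A sharper form of the inequality gives the converse to Theorem 1.

**Theorem 2** *Let Assumption 1 hold with $k=r-r^o\ge1$. If $\liminf k^2T/N^3>1$, then with probability tending to one $l$ has no local maximizer.*

The theorem covers the whole parameter space, including points far from the truth. In this regime, repeated reweighting cannot converge to a local maximizer. Moreover, if the variances are confined to a compact set, the constrained maximum lies on its boundary.

The following informal calculation explains the exponent. Take $r^o=0$, $r=1$ and $T\gg N$. Up to a constant, the concentrated value of $2l/T$ is approximately

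$$u'\hat\Sigma u+\tfrac12\sum_iu_i^4,\qquad |u|=1,$$

where $\hat\Sigma$ is the sample correlation matrix. The first term varies by order $\sqrt{N/T}$ and favors an eigenvector that is spread over all units. The second term favors a single unit, and it is of order $1/N$ at a spread-out vector. The two balance when $T\asymp N^3$.

# 5 Implications for model selection

The fit term of the criteria of Choi and Jeong (2012) is $T\sum_i\ln\hat\omega_i$. Let $\hat\omega_i(r^o)$ and $\hat\omega_i(r)$ be the variance estimates in parts (i) and (ii) of Theorem 1.

**Corollary 1** *Under the conditions of Theorem 1(ii),*

$$T\sum_{i=1}^N\ln\hat\omega_i(r^o)-T\sum_{i=1}^N\ln\hat\omega_i(r)=k(\sqrt N+\sqrt T)^2(1+o_p(1)).$$

The AIC, the BIC and the Hannan–Quinn criterion charge $N+T$ per factor, multiplied by $2$, $\ln(NT)$ and a multiple of $\ln\ln(NT)$, respectively. Evaluated at these CMLEs, the last two therefore prefer $r^o$ to $r$ with probability tending to one. Since

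$$2(N+T)-(\sqrt N+\sqrt T)^2=(\sqrt N-\sqrt T)^2,$$

so does the AIC if $N/T$ stays away from one. Bai *et al.* (2018) obtain a related consistency result for the AIC with spherical errors.

Theorems 1(i) and 2 immediately give a characterization of $r^o$ that involves no penalty.

**Corollary 2** *Let Assumption 1 hold, let $r_{\max}\ge r^o$ be fixed, and suppose that $\liminf T/N^3>1$. With probability tending to one, $r^o$ is the largest $r\le r_{\max}$ for which a proper CMLE exists.*

# 6 Summary and further remarks

Under Assumption 1, the conditional likelihood of an overfitted model has a local maximum when $T\le c_2N^3/(\ln N)^2$ and has none when $\liminf k^2T/N^3>1$. Both statements hold with probability tending to one.

The range between these bounds is not settled here. Theorem 1 is an existence statement, and its neighborhood is centered at the true variances. We do not prove that a particular algorithm finds the maximizer. The proof of Theorem 1(ii) also relies on Gaussian invariance, so an extension to other error distributions would need a further idea.

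# 7 Appendix I: Weighted principal components

Throughout the appendices, $N$ is large. The letter $C$ denotes constants that depend only on $C_*$ and $r$, and never on $c_1,c_2,C_1,\rho$ or $i$. We use three standard facts.

**(F1)** An $L$-Lipschitz function of a standard normal vector deviates from its mean by more than $Lt$ with probability at most $2e^{-t^2/2}$. With probability at least $1-2e^{-t^2/2}$, the largest singular value of an $n\times N$ standard normal matrix is at most $\sqrt n+\sqrt N+t$ and, if $n\ge N$, the smallest is at least $\sqrt n-\sqrt N-t$ (Davidson and Szarek, 2001).

**(F2)** For a standard normal vector $z$ and a fixed matrix $U$, we have $|z'Uz-\operatorname{tr}U|\le C(\|U\|_F\sqrt t+\|U\|t)$ with probability at least $1-2e^{-t}$ (Rudelson and Vershynin, 2013).

**(F3)** Let $\psi$ be a continuous process on a compact set $\mathcal U$ of matrices, with
$$\mathbb P(|\psi(U_1)-\psi(U_2)|\ge t)\le2\exp\{-t^2/(4\|U_1-U_2\|_F^2)\}.$$
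Then $\mathbb E\sup|\psi(U_1)-\psi(U_2)|\le C\,\mathbb E\sup_{U\in\mathcal U}\langle G,U\rangle$, where $G$ is a standard normal matrix (Talagrand, 2014, Section 2.4).

The problem is equivariant under rescaling the columns of $X$ and under orthogonal transformations of its rows. We may therefore take $\sigma_i=1$ and $F^o=\sqrt T[I_{r^o},0]'$. Let $X_1$ consist of the first $r^o$ rows of $X$, and let $E$ consist of the rest. Then $E$ is standard normal and independent of $X_1$, and

$$S=X'X/T=B+S_0,\qquad B=X_1'X_1/T,\qquad S_0=E'E/T.$$

The entries of $X_1/\sqrt T-\Lambda^{o\prime}$ are uniformly $o_p(1)$. Hence, with probability tending to one, $B$ has rank $r^o$, its diagonal entries are at most $C$, and its nonzero eigenvalues are at least $N/C$. We condition on such an $X_1$ from now on.

Call $E$ *regular* if

$$\|S_0-I\|\le C\epsilon,\qquad \max_i|(S_0)_{ii}-1|\le C\sqrt{\frac{\ln N}{T}},\qquad \sum_i((S_0)_{ii}-1)^2\le C\epsilon^2. \tag{I.1}$$

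For suitable $C$ this has probability $1-O(N^{-4})$. The first two bounds follow from (F1) and (F2). For the third, combine the second with (F1) applied to the 1-Lipschitz function $\{\sum_i(|E\iota_i|-\sqrt T)^2\}^{1/2}$, whose mean is at most $C\sqrt N$.

Write $w_i=1/\omega_i$, $d_i=w_i-1$, $W=\operatorname{diag}[w_i]$ and $D=W-I$. Let

$$B_w=W^{1/2}BW^{1/2},\qquad S_w=W^{1/2}SW^{1/2}=\sum_j\mu_ju_ju_j',$$

with $\mu_1\ge\mu_2\ge\cdots$ and any choice of orthonormal eigenvectors. Define

$$P_1=\sum_{j\le r^o}u_ju_j',\qquad P_2=\sum_{r^o<j\le r}u_ju_j',\qquad Q_1=I-P_1,\qquad Q=I-P_1-P_2,$$

$$h_i=(P_1)_{ii},\qquad g_i=(P_2)_{ii},\qquad p_i=\sum_{r^o<j\le r}\mu_ju_{ji}^2.$$

For given $w$, the likelihood is maximized by the common component $XW^{1/2}(I-Q)W^{-1/2}$. The covariance matrix of the residuals is

$$R=W^{-1/2}QS_wQW^{-1/2}.$$

Finally, put $\eta=\max_i|d_i|+\epsilon+1/N$.

**Lemma I.1** *Let $E$ be regular and $1/L\le w_i\le L$ for all $i$. With constants that may also depend on $L$:*

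*(i) $\mu_{r^o+1}\le C$, $h_i\le C/N$ and $\|Q_1B_wQ_1\|\le C\eta^2/N$;*

*(ii) $w_iR_{ii}=w_i(S_0)_{ii}-h_i-p_i+O(T^{-1/2}+\eta/N)$;*

*(iii) $R-S_0$ has rank at most $3r$ and norm at most $C$, and $|(R-I)\iota_i|\le C(\eta+N^{-1/2}+p_i^{1/2})$.*

**Proof:**

(i) Let $V=W^{1/2}S_0W^{1/2}$. Then $S_w=B_w+V$ and $\|V-I\|\le C\eta\le C$. Weyl's inequality gives $\mu_{r^o+1}\le\|V\|\le C$, and so $\|B_wQ_1\|\le C$.

Let $P_0$ be the projection on the range of $B_w$. The nonzero eigenvalues of $B_w$ are at least $N/C$. Hence $(P_0)_{ii}\le C/N$ and $\|P_0Q_1\|\le C/N$. Since $P_0$ and $P_1$ have equal rank, $\|P_0-P_1\|=\|P_0Q_1\|$. This gives $h_i\le C/N$. Next,

$$B_wQ_1=P_0Q_1(S_w-I)Q_1-P_0(V-I)Q_1,$$

so $\|B_wQ_1\|\le C\eta$. The last claim follows from $B_w\preceq(C/N)B_w^2$.

(ii) Expanding $Q_1VQ_1$ gives

$$\begin{aligned}W^{1/2}RW^{1/2}={}&V+Q_1B_wQ_1-P_1-P_1(V-I)-(V-I)P_1\\&+P_1(V-I)P_1-P_2S_wP_2.\end{aligned}\tag{I.2}$$

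Take the $i$-th diagonal entry. The terms $Q_1B_wQ_1$ and $P_1(V-I)P_1$ contribute $O(\eta/N)$. Because $V-I=D+W^{1/2}(S_0-I)W^{1/2}$,

$$\iota_i'P_1(V-I)\iota_i=d_ih_i+O(\epsilon/\sqrt N)=O(\eta/N+T^{-1/2}).$$

This proves (ii).

(iii) The rank and norm bounds can be read from (I.2) and part (i). For the last bound, apply (I.2) to $\iota_i$ and use $|P_1\iota_i|\le CN^{-1/2}$ and $|P_2S_wP_2\iota_i|^2\le Cp_i$. ∎

Part (i) gives $\sum_ip_i\le C$. Part (ii) gives

$$|R_{ii}-1|\le C\big(|(S_0)_{ii}-1|+T^{-1/2}+N^{-1}+p_i\big).$$

Together with (I.1), these imply

$$|R_{ii}-1|\le C(\rho_0+p_i),\qquad \sum_i|R_{ii}-1|\le CN\rho_0,\qquad \sum_i(R_{ii}-1)^2\le C. \tag{I.3}$$

# 8 Appendix II: Proof of Theorem 1

Let $\rho\le1/2$, and consider a maximizer of $l$ subject to $\Omega\in\mathcal B(\rho)$. Each $w_i$ maximizes $\ln w_i-w_iR_{ii}$ on $[1-\rho,1+\rho]$. Hence $|d_i|\le\min\{\rho,|1/R_{ii}-1|\}\le2|R_{ii}-1|$. If $E$ is regular, (I.3) yields

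$$|d_i|\le C(\rho_0+p_i),\qquad |d|\le C_0, \tag{II.1}$$

where $C_0$ is a constant. When $r=r^o$ we have $p_i=0$, which proves part (i) of the theorem.

For part (ii), take $c_1\le1$ small enough that $c_1\epsilon\le1/2$, and fix a nonrandom $\rho\le c_1\epsilon$. Let $\Theta$ be the compact set of pairs $\theta=(\Pi,w)$, with $\Pi$ an $N\times N$ matrix, such that

$$\operatorname{rank}\Pi\le r,\qquad\|\Pi\|\le2,\qquad\max_i|d_i|\le\rho,\qquad|d|\le C_0.$$

Define

$$A_\theta=I-(I-\Pi)W(I-\Pi)',\qquad J_E(\theta)=\sum_i\ln w_i+\operatorname{tr}(A_\theta S),\qquad J^*(E)=\max_\Theta J_E.$$

The quantity $J_E(\theta)-\operatorname{tr}S$ is the value of $2l/T$ at the common component $X\Pi$ and the weights $w$. Suppose that $E$ is regular. By (II.1), any constrained maximizer $w$ of the likelihood, paired with $\Pi=W^{1/2}(I-Q)W^{-1/2}$, belongs to $\Theta$ and maximizes $J_E$. For this pair,

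$$A_\theta=I-W^{1/2}QW^{1/2},\qquad (I-\Pi)'S(I-\Pi)=R. \tag{II.2}$$

For every $\theta\in\Theta$, the matrix $A_\theta+D$ has rank at most $2r$ and norm at most $C$. In particular, $\|A_\theta\|_F\le C$. All maximizers and eigenvectors below are selected measurably.

Let $Q_B$ be the projection on the null space of $B$. Let $z\sim N(0,Q_B)$ be independent of $E$, and put $v=z/|z|$. Note that $|z|^2\ge N/2$ with probability $1-O(N^{-4})$.

**Lemma II.1** *Let $\ln N/N\le s\le1/2$ and $\Theta_s(E)=\{\theta\in\Theta:J_E(\theta)\ge J^*(E)-\epsilon s\}$. With probability $1-O(N^{-4})$,*

$$\sup_{\theta\in\Theta_s(E)}|EA_\theta v|^2\le CTs.$$

**Proof:** Let $G$ be an independent copy of $E$, and let $E_s=\sqrt{1-s}\,E+\sqrt s\,G$. The pair $(E,E_s)$ is exchangeable, and

$$J_{E_s}(\theta)-J_E(\theta)=\frac{2\sqrt{s(1-s)}}{T}\langle G,EA_\theta\rangle+\frac sT\operatorname{tr}\{A_\theta(G'G-E'E)\}. \tag{II.3}$$

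If $E$ and $G$ are regular, the last term is at most $C\epsilon s$ in absolute value, uniformly on $\Theta$. To see this, write $A_\theta=(A_\theta+D)-D$. Use the first bound in (I.1) for the low-rank part. Use the third bound and $|d|\le C_0$ for the diagonal part.

Evaluate (II.3) at a maximizer of $J_E$. Given a regular $E$, the variable $\langle G,EA_\theta\rangle$ is centered normal with variance at most $CT$. Also $\sqrt{s\ln N/T}\le\epsilon s$. Hence

$$J^*(E_s)\ge J^*(E)-C\epsilon s$$

with probability $1-O(N^{-4})$. By exchangeability, $J^*(E_s)\le J^*(E)+C\epsilon s$ with the same probability. On the latter event, the left side of (II.3) is at most $C\epsilon s$ for every $\theta\in\Theta_s(E)$. Therefore, with probability $1-O(N^{-4})$,

$$\sup_{\theta\in\Theta_s(E)}\langle G,EA_\theta\rangle\le CT\epsilon\sqrt s=C\sqrt{NTs}.$$

By Markov's inequality, outside a set of $E$ of probability $O(N^{-4})$, the matrix $E$ is regular and this bound has conditional probability at least $1/2$. Fix such an $E$. The supremum is a $C\sqrt T$-Lipschitz function of $G$. By (F1), its conditional mean is at most $C\sqrt{NTs}$.

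Now apply (F3) to $\psi(U)=|Uz|$ on $\mathcal U=\{EA_\theta:\theta\in\Theta_s(E)\}$. The increment condition holds because $|\psi(U_1)-\psi(U_2)|\le|(U_1-U_2)z|$ and $\mathbb E\exp\{|Uz|^2/(4\|U\|_F^2)\}\le\sqrt2$. Since $\mathbb E|Uz|\le C\sqrt T$ for each $U\in\mathcal U$, we obtain

$$\mathbb E\Big[\sup_{U\in\mathcal U}|Uz|\;\Big|\;E\Big]\le C\sqrt{NTs}.$$

This supremum is $C\sqrt T$-Lipschitz in $z$. By (F1), it exceeds its mean by at most $C\sqrt{T\ln N}\le C\sqrt{NTs}$, with probability $1-O(N^{-4})$. Division by $|z|$ completes the proof. ∎

Fix a unit $i$ and let $a=Q_B\iota_i/|Q_B\iota_i|$. The bounds on $B$ give $|a-\iota_i|\le CN^{-1/2}$. Define

$$m=a-v,\qquad \Psi=I-2mm'/|m|^2,\qquad \bar E=E\Psi.$$

The reflection $\Psi$ exchanges $a$ and $v$, and $\Psi B=B$. Thus replacing $E$ by $\bar E$ replaces $S$ by $\Psi S\Psi$.

For regular $E$, let $\hat\theta=(\Pi,w)$ be a maximizer of the form (II.2) for which $|d_i|$ is largest. The quantities $R$ and $p_i$ now refer to this maximizer. Put $\tilde\theta=(\Psi\Pi\Psi,w)$, which belongs to $\Theta$.

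**Lemma II.2** *Let $E$ be regular.*

*(i) With conditional probability $1-O(N^{-4})$ given $E$,*
$$J_{\bar E}(\tilde\theta)\ge J^*(E)-C\rho(\rho_0+p_i).$$

*(ii) $p_i\le C\big(|\bar EA_{\tilde\theta}v|^2/T+\rho^2+1/N\big)$.*

**Proof:**

(i) Let $Z=R-I$. The matrix $\Psi W\Psi-W=\Psi D\Psi-D$ has trace zero. By (II.2),

$$\begin{aligned}J^*(E)-J_{\bar E}(\tilde\theta)&=\operatorname{tr}\{(\Psi D\Psi-D)Z\}\\&=-\frac{4\,m'DZm}{|m|^2}+\frac{4(m'Dm)(m'Zm)}{|m|^4}.\end{aligned}$$

We have $|m|^2=2-2a'v\ge1$ with probability $1-O(N^{-4})$, and $\|D\|\le\rho$. It therefore suffices to prove that

$$|m'\Delta Zm|\le C(\rho_0+p_i)\qquad\text{for }\Delta=I\text{ and }\Delta=D/\rho. \tag{II.4}$$

Both choices of $\Delta$ are diagonal, have norm at most one, and depend only on $E$.

Put $\xi=\epsilon+N^{-1/2}+p_i^{1/2}$, and note that $\xi\sqrt{\ln N/N}\le C(\rho_0+p_i)$. Lemma I.1(iii) and $\rho\le\epsilon$ give

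$$\|Z\|\le C,\qquad \|Z\|_F\le C(\epsilon\sqrt N+1),\qquad |Z\iota_i|\le C\xi.$$

Since $|a-\iota_i|\le CN^{-1/2}$ and $\Delta$ is diagonal, we also have $|Za|+|Z\Delta a|\le C\xi$. Expand $m'\Delta Zm$ using $m=a-v$. The term without $v$ satisfies

$$|a'\Delta Za|\le|Z_{ii}|+C\xi/\sqrt N\le C(\rho_0+p_i),$$

by (I.3). With conditional probability $1-O(N^{-4})$, normal tail bounds give

$$|a'\Delta Zv|+|v'\Delta Za|\le C\xi\sqrt{\ln N/N}\le C(\rho_0+p_i).$$

With the same probability, (F2) and (I.3) give

$$|v'\Delta Zv|\le\frac CN\Big(\sum_j|Z_{jj}|+\|Z\|_F\sqrt{\ln N}+\ln N\Big)\le C\rho_0.$$

Here the term $\ln N$ also absorbs the $O(1)$ change in the trace caused by $Q_B$. This proves (II.4).

(ii) Since $\|\Psi W\Psi-W\|\le2\rho$, we have $\|A_{\tilde\theta}-\Psi A_{\hat\theta}\Psi\|\le C\rho$. Using $\Psi v=a$,

$$|EA_{\hat\theta}a|\le|\bar EA_{\tilde\theta}v|+C\rho\sqrt T. \tag{II.5}$$

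Let $Y=XW^{1/2}/\sqrt T$, and let $\Phi$ be the projection on the range of $YP_2$. Then $\Phi Y=YP_2$. Consequently,

$$\|\Phi X\|\le C\sqrt T,\qquad |\Phi X\iota_i|^2=Tp_i/w_i,\qquad \Phi XA_{\hat\theta}=\Phi X,$$

where the last identity uses (II.2). It follows that

$$\sqrt{Tp_i/w_i}\le|\Phi Xa|+C\sqrt{T/N}\le|EA_{\hat\theta}a|+|X_1A_{\hat\theta}a|+C\sqrt{T/N}.$$

Because $X_1a=0$, Lemma I.1(i) gives

$$|X_1A_{\hat\theta}a|^2=|X_1W^{1/2}QW^{1/2}a|^2\le CT\|QB_wQ\|\le CT/N.$$

Combining these bounds with (II.5) proves (ii). ∎

**Lemma II.3** *If $c_1$ is small enough and $C_1$ is large enough, the following holds for each $\rho\in[C_1\rho_0,c_1\epsilon]$. With probability $1-O(N^{-3}\ln N)$, every maximizer of $l$ subject to $\Omega\in\mathcal B(\rho)$ has $\Omega\in\mathcal B(\rho/2)$.*

**Proof:** Fix $i$. For each value of $v$, the matrix $\bar E=E\Psi$ is standard normal, and $E=\bar E\Psi$. Hence $(\bar E,E,v)$ has the same distribution as $(E,\bar E,v)$.

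With probability $1-O(N^{-4}\ln N)$, the following three statements therefore hold together:

- both $E$ and $\bar E$ are regular;
- the bound of Lemma II.2(i) holds for both $(E,v)$ and $(\bar E,v)$;
- the bound of Lemma II.1 holds for both pairs and for every $s=2^j\rho_0\le1/2$, $j=0,1,\dots$.

Work on this event. Let $p$ and $\bar p$ be the values of $p_i$ at the maximizers selected for $E$ and $\bar E$. Suppose first that $\bar p\le p$. Applying Lemma II.2(i) to $(E,v)$ and then to $(\bar E,v)$ gives

$$J_{\bar E}(\tilde\theta)\ge J^*(E)-C\rho(\rho_0+p)\ge J^*(\bar E)-Cc_1\epsilon(\rho_0+p).$$

Recall that $p\le C$. If $c_1$ is small, there is thus a point $s$ of the grid with

$$\tilde\theta\in\Theta_s(\bar E),\qquad s\le\rho_0+Cc_1(\rho_0+p)\le1/2.$$

Lemma II.2(ii) and Lemma II.1 for $(\bar E,v)$ now give

$$p\le C(s+\rho^2+1/N)\le C(\rho_0+\rho^2)+Cc_1p.$$

For small $c_1$, the last term can be absorbed into the left side. If $\bar p>p$, the same argument applies with $E$ and $\bar E$ interchanged. In either case,

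$$\max\{p,\bar p\}\le C(\rho_0+\rho^2).$$

By (II.1), $|d_i|\le C(\rho_0+\rho^2)$. This is at most $\rho/2$ when $C_1$ is large and $c_1$ is small, because $C_1\rho_0\le\rho\le c_1\sqrt{C_*}$. Our selection made $|d_i|$ as large as possible, so the bound holds for every maximizer. A union bound over $i$ completes the proof. ∎

To finish, note that

$$\frac{\rho_0}{\epsilon}=\sqrt{\frac{\ln N}{N}}+\sqrt{\frac{T(\ln N)^2}{N^3}}\le o(1)+\sqrt{c_2}.$$

Choose $c_2$ so that $C_1\rho_0<c_1\epsilon$ for large $N$. Apply Lemma II.3 to each of the $O(\ln N)$ radii $2^{-j}c_1\epsilon$ that are at least $C_1\rho_0$. A maximizer over one neighborhood that lies in a smaller neighborhood is also a maximizer over the smaller one. By induction, with probability $1-O(N^{-3}(\ln N)^2)$, every maximizer over $\mathcal B(c_1\epsilon)$ lies in $\mathcal B(C_1\rho_0)$. This proves Theorem 1(ii). ∎

# 11 Appendix III: Nonexistence and model selection

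The following lemma is deterministic. In it, $r^o$ may be any integer between $0$ and $r$.

**Lemma III.1** *Let $(F,\Lambda,\Omega)$ be a proper CMLE with $r\ge1$. Then $r<N$. The eigenvectors of $S_w$ can be chosen so that $u_1,\dots,u_r$ span the range of $W^{1/2}\Lambda$ and, for every $i$,*

$$w_iR_{ii}=1,\qquad h_i+g_i<\tfrac12,\qquad p_i(1-2g_i)(1-h_i-g_i)\ge g_i.$$

**Proof:** Let $M_F=I-FF'/T$. The first-order conditions give $\lambda_j=F'x_j/T$ and $\omega_j=|M_Fx_j|^2/T>0$. These expressions are continuous in $F$, so $F$ is a local maximizer of $-\sum_j\ln|M_Fx_j|^2$.

Let $Y=XW^{1/2}/\sqrt T$. Its columns $y_j$ satisfy $|M_Fy_j|=1$. Take a unit vector $f$ in the range of $F$ and a unit vector $q$ orthogonal to that range. Put $\alpha=Y'f$ and $\beta=Y'q$. Rotating $f$ to $f\cos t+q\sin t$ changes the objective by

$$-\sum_j\ln\{1+\alpha_j^2-(\alpha_j\cos t+\beta_j\sin t)^2\}
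=2t\,\alpha'\beta+t^2\Big(|\beta|^2-|\alpha|^2+2\sum_j\alpha_j^2\beta_j^2\Big)+O(t^3).$$

Hence

$$\alpha'\beta=0,\qquad |\beta|^2+2\sum_j\alpha_j^2\beta_j^2\le|\alpha|^2. \tag{III.1}$$

By (III.1), the range of $F$ is spanned by orthonormal eigenvectors $f_1,\dots,f_r$ for the $r$ largest eigenvalues of $YY'$. The choice $q=M_Fy_i$ gives $\beta_i=1$. Thus $YY'$ has more than $r$ positive eigenvalues, and $r<N$. We may take $u_j=\mu_j^{-1/2}Y'f_j$ for $j\le r$. These vectors span the range of $W^{1/2}\Lambda=Y'F/\sqrt T$, and $w_iR_{ii}=|M_Fy_i|^2=1$.

Keep $q=M_Fy_i$. Then $Q\beta=\beta$, so

$$1=(\beta'Q\iota_i)^2\le|\beta|^2(1-h_i-g_i).$$

Substituting in (III.1), we find that for every unit vector $f$ in the range of $F$,

$$|\alpha|^2-2\alpha_i^2\ge\frac1{1-h_i-g_i}>0. \tag{III.2}$$

If $h_i+g_i>0$, choose $f$ so that $\alpha$ is proportional to $(P_1+P_2)\iota_i$. Then $\alpha_i^2=(h_i+g_i)|\alpha|^2$, and (III.2) gives $h_i+g_i<1/2$.

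If $g_i>0$, choose $f$ proportional to $\sum_{r^o<j\le r}\mu_j^{-1/2}u_{ji}f_j$. Then $\alpha$ is proportional to $P_2\iota_i$, so $\alpha_i^2=g_i|\alpha|^2$. By the Cauchy–Schwarz inequality,

$$|\alpha|^2=\frac{g_i}{\sum_{r^o<j\le r}u_{ji}^2/\mu_j}\le\frac{p_i}{g_i}.$$

Inserting these relations in (III.2) gives the last claim. That claim is trivial if $g_i=0$. ∎

**Proof of Proposition 1:** By Lemma III.1, $\Lambda$ has full column rank and the displayed quantity equals $h_i+g_i<1/2$. These quantities sum to $r$, so $r<N/2$. ∎

**Proof of Theorem 2:** Here $\epsilon=O(1/N)$ and $\sqrt{\ln N/T}=o(1/N)$. By (F1), with probability tending to one $E$ is regular and

$$\|S_0\|\le1+(2+o(1))\epsilon.$$

Suppose that a proper CMLE exists on this event. All the order terms below are nonrandom and uniform over such points.

We first bound the weights. On one side, $1/w_i=R_{ii}\le S_{ii}\le C$. On the other, $S_0\succeq I/2$ and $Q_{ii}>1/2$ give

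$$1=(QS_wQ)_{ii}\ge\tfrac12(QWQ)_{ii}\ge\tfrac12w_iQ_{ii}^2\ge w_i/8.$$

Lemma I.1 therefore applies with a fixed $L$. Its part (ii) yields

$$w_i=1+h_i+p_i+O\big(\sqrt{\ln N/T}+\eta/N\big). \tag{III.3}$$

Put $H=\sum_ig_i^2$. Since $\sum_ig_i=k$, we have $H\ge k^2/N$. Also $p_i\le Cg_i\le C\sqrt H$, so (III.3) gives $\eta\le C\sqrt H$. The remainder in (III.3) is therefore $o(H)$, and

$$\sum_iw_ig_i=\sum_ig_i(1+h_i+p_i)+o(H)=k+O(H).$$

By Lemma I.1(i), $\operatorname{tr}(P_2B_w)\le C\eta^2/N=o(H)$. Consequently,

$$\begin{aligned}\sum_ip_i=\operatorname{tr}(P_2S_w)&\le\|S_0\|\sum_iw_ig_i+o(H)\\&\le\sum_ig_i(1+h_i+p_i)+(2+o(1))k\epsilon+o(H).\end{aligned}\tag{III.4}$$

In the other direction, Lemma III.1 gives

$$p_i(1-g_i)\ge g_i\cdot\frac{1-g_i}{1-g_i-h_i}\cdot\frac1{1-2g_i}\ge g_i(1+h_i)+2g_i^2.$$

Summing over $i$ and comparing with (III.4), we obtain

$$2H\le(2+o(1))k\epsilon+o(H).$$

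Hence $k^2/N\le H\le(1+o(1))k\sqrt{N/T}$. This says that $k^2T\le(1+o(1))N^3$, which contradicts the hypothesis for large $N$. ∎

**Proof of Corollary 1:** The proof of Theorem 1 allows the same $C_1$ to be used for $r^o$ and $r$. With probability tending to one, both estimators then maximize their likelihoods over $\mathcal B(C_1\rho_0)$.

For given $w$, the maximum of $2l/T$ with $r$ factors is $\sum_i\ln w_i-\sum_{j>r}\mu_j$. At a proper CMLE it equals $-\sum_i\ln\hat\omega_i(r)-N$. The concentrated functions for $r$ and $r^o$ differ by $\sum_{r^o<j\le r}\mu_j$.

Let $\nu_j$ be the $j$-th largest eigenvalue of $S_0$. By Weyl's inequalities, throughout $\mathcal B(C_1\rho_0)$,

$$(1-C_1\rho_0)\nu_r\le\mu_j\le(1+C_1\rho_0)\nu_1\qquad(r^o<j\le r).$$

Both $\nu_1$ and $\nu_r$ equal $(1+\epsilon)^2+o_p(1)$. To verify this, pass to a subsequence along which $\epsilon$ converges. If the limit is zero, use (I.1). Otherwise use (F1) for the upper bound and the law of Marchenko and Pastur (1967) for the lower bound.

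The two maxima therefore differ by $k(1+\epsilon)^2+o_p(1)$. Multiplying by $T$ gives the result. ∎
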